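\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dH}{\mathrm d_{\mathrm H}}
\newcommand{\Tsa}[1]{\mathrm D_{\mathrm{Tsa},#1}(\rho\|\sigma)}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{On the Exact Price of Tolerance in Quantum Hellinger Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Gao, and Wang used their estimator for the quantum Tsallis relative entropy to decide whether two unknown low-rank states are $\eps_1$-close or $\eps_2$-far in Hellinger distance. We determine how far their sample bounds can be improved. For every rank bound $r\ge2$ and all $0\le\eps_1<\eps_2$ below an absolute constant, we find the sample complexity up to constant factors, under each of their rank conditions. If both ranks are at most $r$, it is $\Theta(L\min\{L,r\})$, where
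\[
L=\frac{s\sqrt r}{(\eps_2-\eps_1)^2\log^2s},\qquad s=2+\sqrt r\,\frac{\eps_1^2}{\eps_2^2}.
\]
Dropping the rank bound on one state costs only a constant factor exactly when $\eps_2-\eps_1=\Omega(\eps_2/\log r)$. When both ranks are at most $r$, we also find the trade-off between the numbers of samples of the two states, up to a factor $O(\log^8r)$. It interpolates between an unknown and a known reference state. Our testers use collective measurements, and we do not bound their gate complexity.
\end{abstract}

\tableofcontents

\section{Introduction}

Two imperfect devices never prepare exactly the same state, so a useful comparison has to accept small discrepancies. Given samples of unknown states $\rho$ and $\sigma$, an \emph{$(\eps_1,\eps_2)$-tester} decides, with success probability at least $2/3$, whether $\dH(\rho,\sigma)\le\eps_1$ or $\dH(\rho,\sigma)\ge\eps_2$. Here $\dH$ is the quantum Hellinger distance, which comes from the quantum Tsallis relative entropy of order $1/2$:
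\[
\Tsa\alpha=\frac{1-\tr(\rho^\alpha\sigma^{1-\alpha})}{1-\alpha},\qquad
\dH^2(\rho,\sigma)=\tfrac12\|\sqrt\rho-\sqrt\sigma\|_2^2=\tfrac12\Tsa{1/2}.
\]

This problem is the main application in the work of Bao, Gao, and Wang \cite{BGW25}. Write $\Delta=\eps_2-\eps_1$. They give testers with $\widetilde O(r^{3.5}/\Delta^{10})$ samples if both ranks are at most $r$, with $\widetilde O(r^{5.5}/\Delta^{10})$ samples if a specified state has rank at most $r$, and with $\widetilde O(r^{11}/\Delta^{14})$ samples if the smaller rank is at most $r$. Under the first condition, estimating $\dH^2$ to additive error $\eps$ is now known to take $\widetilde\Theta(r^2/\eps^2)$ samples \cite{LT26,Wan26a}. This does not determine the cost of testing, which can be polynomially smaller and depends on the positions of the thresholds as well as on their difference.

We prove matching lower and upper bounds under all three conditions. Table~\ref{tab} displays them. Throughout, sample complexity refers to the worst case over the ambient dimension.

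\begin{table}[ht]
\centering\small
\caption{Sample complexity up to constant factors, for $r\ge2$ and sufficiently small $\eps_2$. Here $s=2+\sqrt r\,\eps_1^2/\eps_2^2$.}\label{tab}
\begin{tabular}{ccc}
\toprule
Tolerance & Both ranks at most $r$ & One rank at most $r$\\
\midrule
$\eps_1/\eps_2\le\min\{r^{-1/4},\frac12\}$ & $\min\Big\{\dfrac r{\eps_2^4},\dfrac{r^{3/2}}{\eps_2^2}\Big\}$ & the same\\[10pt]
$r^{-1/4}\le\eps_1/\eps_2\le\frac12$ & $\min\Big\{\dfrac{r^2\eps_1^4}{\eps_2^8\log^4s},\dfrac{r^2\eps_1^2}{\eps_2^4\log^2s}\Big\}$ & the same\\[10pt]
$\eps_1/\eps_2\ge\frac12$ & $\min\Big\{\dfrac{r^2}{\Delta^4\log^4r},\dfrac{r^2}{\Delta^2\log^2r}\Big\}$ & add $\dfrac{r^2\eps_2^2}{\Delta^4\log^4(r\eps_2/\Delta)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main results}

The bounds are expressed through the quantities
\begin{equation}\label{eq:L}
s=2+\sqrt r\,\frac{\eps_1^2}{\eps_2^2},\qquad s_1=\frac{s\eps_2}{\Delta},\qquad
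L=\frac{s\sqrt r}{\Delta^2\log^2s},\qquad L_1=\frac{s\sqrt r}{\Delta^2\log^2s_1}.
\end{equation}

\begin{theorem}[Sample complexity of tolerant certification]\label{thm:main}
There is an absolute constant $\eps_0>0$ such that, for $r\ge2$ and $0\le\eps_1<\eps_2\le\eps_0$, the sample complexity of $(\eps_1,\eps_2)$-testing is
\begin{itemize}
\item $\Theta(L\min\{L,r\})$ under the promise $\max\{\rank\rho,\rank\sigma\}\le r$;
\item $\Theta(L\min\{L,r\}+\eps_2^2L_1^2)$ under each of the promises $\rank\rho\le r$, $\rank\sigma\le r$, and $\min\{\rank\rho,\rank\sigma\}\le r$.
\end{itemize}
\end{theorem}

The formulas contain two thresholds. First, within the range $\eps_1\le\eps_2/2$, tolerance costs only a constant factor exactly when $\eps_1=O(r^{-1/4}\eps_2)$. Second, the three rank conditions have the same complexity exactly when $\Delta=\Omega(\eps_2/\log r)$.

Samples of one state, say a trusted reference $\sigma$, may be cheaper than samples of the other. Our second result says how much they help.

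\begin{theorem}[Unequal numbers of samples]\label{thm:unequal}
Let $r,\eps_1,\eps_2$ be as in Theorem~\ref{thm:main}, suppose that both ranks are at most $r$, and let $m\le n$. Put
\[
m^\star(n)=L^2\min\Big\{1,\ \frac rL,\ \eps_2^2+\frac{r^2}n\Big\}.
\]
For absolute constants $c,C>0$, an $(\eps_1,\eps_2)$-tester using $m$ samples of $\rho$ and $n$ samples of $\sigma$ exists if $m\ge Cm^\star(n)\log^8r$, and does not exist if $m<c\,m^\star(n)$. With $n=\infty$, both statements hold for a known state $\sigma$.
\end{theorem}

For example, let $\eps_1\le\eps_2/2$ and ignore logarithms. Additional samples of $\sigma$ do not help while $n\le r^2$. For $r^2\le n\le r^2/\eps_2^2$, the constraint is the product law $mn\ge r^2L^2$. For larger $n$, the reference is as good as known, and $m\ge r/\eps_2^2+r^2\eps_1^4/\eps_2^6$ is necessary and sufficient.

\begin{corollary}\label{cor}
Let $r\ge2$.
\begin{enumerate}
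\item For each $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, if $\eps_1\le c_\alpha\eps_2$ and $\eps_2\le c_\alpha$, distinguishing $\Tsa\alpha\le\eps_1^2$ from $\Tsa\alpha\ge\eps_2^2$ takes $\Theta_\alpha(L\min\{L,r\})$ samples under each promise in Theorem~\ref{thm:main}.
\item For sufficiently small $\eps$, estimating $\Tsa{1/2}$ to additive error $\eps$ takes
\[
\Theta\Big(\frac{r^2}{(\eps\log r)^2+(\eps\log r)^4}\Big)\quad\text{or}\quad\Theta\Big(\frac{r^2}{\eps^4\log^4(r/\eps)}\Big)
\]
samples, according as both ranks are, or only one rank is, promised to be at most $r$.
\item With queries to state-preparation oracles and their inverses, each problem above needs $\Omega(\sqrt S)$ queries, where $S$ is its sample complexity.
\end{enumerate}
\end{corollary}

The first lower bound in item 2 is due to Wang \cite{Wan26a}. Our upper bound shows that it is tight.

\subsection{Techniques}

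For the lower bounds, we draw the small eigenvalues of $\rho$ from one of two distributions with matching moments. A flat block of larger eigenvalues, placed in both states, conceals them. This block is made as heavy as possible subject to the samples of $\sigma$ not revealing its position. That constraint produces the term $r^2/n$. The close distribution is concentrated near one value, and the mass it has to place elsewhere determines the price of tolerance.

For the upper bounds, we replace $\sqrt x$ by an entire function $g$ and estimate the entries of $g(\rho)$ by unbiased observables. Their second moments are Gaussian matrix integrals, which we bound by Wick's formula along hyperbolic contours. The bound depends on $\rho$ only through the operator $\rho(\rho+1/\ell)^{-1}$, where $1/\ell$ is the eigenvalue scale being examined. This lets one estimator handle all three rank conditions. With unequal sample sizes, we first learn $\sigma$ coarsely and apply the estimator to $O(\log r)$ filtered pairs of states.

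\subsection{Related work}

For distributions, the price of tolerance in total variation distance was found up to logarithmic factors in \cite{CJKL22}. Hellinger testing was studied in \cite{DK16,DKW18}, and unequal sample sizes in \cite{BV15}. For a known quantum reference, certification in fidelity was solved in \cite{BOW19}, and a tolerant tester was given in \cite{Wan26b}. Fidelity testing with single-copy measurements is studied in \cite{SST26}.

Nearly quadratic lower bounds for estimating spectral quantities appear in \cite{FOW26,Wan26a,LJ26}. Our lower bound builds on three ideas: moment matching \cite{WY16} encoded in Haar-random directions \cite{Wan26a}, interpolation weights on quadratically spaced nodes \cite{LJ26}, and the quantum $\chi^2$ method for mixtures \cite{OW25}. To these we add the concealing block shared by two unknown states, and quantitative control of the distance in the close case.

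Unbiased observables are used for certification in \cite{BOW19}. Logarithmic savings for the entropy and spectrum of one state are surveyed in \cite{Wan26a}. Testing one eigenvalue scale at a time follows the bucketing idea of \cite{CLO22,OW25}.

\subsection{Discussion}

Theorem~\ref{thm:main} leaves only constant factors undetermined for small thresholds. Three questions remain.
\begin{itemize}
\item Can the factor $\log^8r$ in Theorem~\ref{thm:unequal} be removed?
\item Can the optimal sample complexity be achieved by efficient circuits?
\item For which thresholds is the query lower bound in Corollary~\ref{cor} tight?
\end{itemize}

\section{Preliminaries}

\subsection{Notations}

Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $A+t$ for $A+tI$. For $A,B\succeq0$, put
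\[
H(A,B)=\|\sqrt A-\sqrt B\|_2,\qquad H_\delta(A,B)=H(A+\delta,B+\delta).
\]
On states, $H=\sqrt2\,\dH$. Rescaling both thresholds by $\sqrt2$ changes our bounds by constant factors, so \emph{from now on $\eps_1,\eps_2$ are thresholds for $H$}. We often use $2\le s\le3\sqrt r$ and $L_1\le L$.

\subsection{Useful matrix inequalities}

Let $A=\sum_ip_i\proj{u_i}$ and $B=\sum_jq_j\proj{v_j}$ be spectral decompositions, and put $c_{ij}=|\langle u_i|v_j\rangle|^2$. As in \cite{NS09}, for real functions $\phi,\psi$,
\begin{equation}\label{eq:NS}
\tr(\phi(A)\psi(B))=\sum_{i,j}c_{ij}\phi(p_i)\psi(q_j),\qquad
\|\phi(A)-\phi(B)\|_2^2=\sum_{i,j}c_{ij}(\phi(p_i)-\phi(q_j))^2.
\end{equation}
The pairs with $p_i>0$ have total weight $\rank A$. Since $y\mapsto\sqrt{y^2+\delta}$ is convex and $1$-Lipschitz,
\begin{equation}\label{eq:scalar}
t^2\le(\sqrt p-\sqrt q)^2\le t^2+2t\sqrt\delta,\qquad\text{where }t=|\sqrt{p+\delta}-\sqrt{q+\delta}|.
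\end{equation}

\begin{lemma}[\cite{AY81,FC95}]\label{lem:facts}
All square matrices satisfy $\||X|-|Y|\|_2\le\sqrt2\|X-Y\|_2$. For $A,B\succ0$, there is an orthonormal basis in which their diagonal entries $a_i,b_i$ satisfy $\sum_i(\sqrt{a_i}-\sqrt{b_i})^2=\min_U\|\sqrt A-U\sqrt B\|_2^2$, the minimum being over unitaries. In particular, this sum is at least $H^2(A,B)/2$.
\end{lemma}

\subsection{Poissonized samples}

For any square matrix $A$ and $n>0$, define
\[
\Omega_n(A)=e^{-n\tr A}\bigoplus_{j\ge0}\frac{n^j}{j!}A^{\otimes j}.
\]
For $A\succeq0$, this state consists of $\mathrm{Poisson}(n\tr A)$ samples of $A/\tr A$. Pooling and randomly permuting samples is a channel taking $\Omega_n(A)\otimes\Omega_n(B)$ to $\Omega_n(A+B)$. For a known $0\preceq B\preceq I$, filtering each sample and discarding failures takes $\Omega_n(A)$ to $\Omega_n(BAB)$. By Markov's inequality, a test with a Poisson number of samples can be run with a fixed budget that is a constant times the mean, at a loss of $0.01$ in success probability.

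\section{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $r\ge2$ and $0\le\eps_1<\eps_2\le\sqrt2$. There is an $(\eps_1,\eps_2)$-tester with $O(L\min\{L,r\})$ samples if both ranks are at most $r$, and one with $O(L\min\{L,r\}+\eps_2^2L_1^2)$ samples if the smaller rank is at most $r$.
\end{theorem}

\subsection{Unbiased observables for matrix functions}

Fix $n>0$. For an entire function $F:\C^{d\times d}\to\C$, let $\widehat F=\bigoplus_j\widehat F_j$, where $\widehat F_j$ is the unique permutation-invariant operator on $(\C^d)^{\otimes j}$ determined by
\[
e^{n\tr A}F(A)=\sum_j\frac{n^j}{j!}\tr(\widehat F_jA^{\otimes j}).
\]
Thus $\tr(\widehat F\,\Omega_n(\rho))=F(\rho)$. The map $F\mapsto\widehat F$ is linear, sends $1$ to $I$, and sends $A\mapsto\overline{F(A^\dagger)}$ to $\widehat F^\dagger$. Write $\|O\|_\rho=\|O\,\Omega_n(\rho)^{1/2}\|_2$. Let $G$ be a $d\times d$ matrix of independent standard complex Gaussians. The following lemma is a form of the Segal--Bargmann isometry.

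\begin{lemma}\label{lem:gauss}
If $|F(A)|\le Ce^{C\|A\|}$ for some $C$, then $\|\widehat F\|_\rho^2\le\E|F(\tilde\rho)|^2$ for every $\rho\succeq0$, where $\tilde\rho=\rho+\sqrt\rho\,G/\sqrt n$.
\end{lemma}

\begin{proof}
For $F_B(A)=e^{n\tr(BA)}$, the $j$th block of $\widehat F_B$ is $(I+B)^{\otimes j}$. Hence
\[
\tr\big(\widehat F_{B'}^\dagger\widehat F_B\,\Omega_n(\rho)\big)=e^{n\tr((B+B'^\dagger+B'^\dagger B)\rho)}=\E\big[\overline{F_{B'}(\tilde\rho)}F_B(\tilde\rho)\big].
\]
Differentiating in $B$ and $\overline{B'}$ at zero proves the claim, with equality, for polynomials. Apply this to the Taylor polynomials of $F$. Each block of the corresponding operators eventually equals that of $\widehat F$. By Cauchy's estimates, these polynomials are bounded by a common multiple of $e^{2C\|A\|}$. Fatou's lemma on the left and dominated convergence on the right finish the proof.
\end{proof}

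\begin{lemma}\label{lem:wick}
If $\|A_i\|_2^2\le a$ and $\|A_i\|^2\le b$ for $2\le i\le j$, then
\[
\E|\tr(A_1GA_2G\cdots A_jG)|^2\le j\,\|A_1\|_2^2\,(a+jb)^{j-1}.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the cycle $i\mapsto i+1$ modulo $j$. Wick's formula gives one term for each $\pi\in S_j$. It is the product, over the cycles of $\tau=\gamma\pi^{-1}\gamma^{-1}\pi$, of $\tr\prod_iA_iA_{\pi(i)}^\dagger$, with $i$ running along the cycle. In each trace, bound two factors in Hilbert--Schmidt norm and the others in operator norm. Include every occurrence of $A_1$ or $A_1^\dagger$ among the former. If $\tau$ has $c(\tau)$ cycles, the term is at most $\|A_1\|_2^2a^{c(\tau)-1}b^{j-c(\tau)}$ in modulus. The centralizer of $\gamma$ has order $j$, so each $\tau$ arises from at most $j$ permutations $\pi$. Finally, $\sum_{\tau\in S_j}a^{c(\tau)-1}b^{j-c(\tau)}=\prod_{i=1}^{j-1}(a+ib)$.
\end{proof}

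Fix real parameters $\ell>0$ and $K\ge1$. Put
\[
\chi(z)=\max\{|z|/2-\re z,\,0\},\qquad W_\rho=\big(\rho(\rho+1/\ell)^{-1}\big)^{1/2}.
\]

\begin{proposition}\label{prop:var}
Let $\phi$ be entire, with $|\phi(z)|\le M|z|^{1/2}e^{2K\ell\chi(z)}$ on $\C$. Let $\rho\succeq0$, $\|W_\rho\|_2^2\le N$, and $n\ge500\,\ell(K+N)$. For every matrix $D$, the function $F(A)=\tr(D\phi(A))$ satisfies
\[
\|\widehat F-F(\rho)\|_\rho\lesssim Me^{3K}\|DW_\rho\|_2/\sqrt n.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gauss}, it suffices to bound $\sum_{j\ge1}\|F^{(j)}\|_{L^2}$, where $F^{(j)}$ is the part of $F(\tilde\rho)$ of degree $j$ in $G$.

For $\eta\ge1/\ell$, let $\Gamma_\eta$ be the boundary of the convex region $\{\chi\le\eta\}$, whose interior contains $[0,\infty)$. The part of $\Gamma_\eta$ in any disk of radius $R$ has length at most $2\pi R$. For $z\in\Gamma_\eta$ and $p\ge0$, we have $|z|\ge2\eta/3$ and $|z-p|\ge(|z|+p)/2$. So the resolvent $R_z=(z-\rho)^{-1}$ satisfies
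\[
\|R_z\|\le2/|z|,\qquad R_z\sqrt\rho=W_\rho C_z\quad\text{with }\|C_z\|^2\le6/|z|.
\]
The resolvent expansion gives
\[
F^{(j)}=\frac{n^{-j/2}}{2\pi i}\int_{\Gamma_\eta}\phi(z)\tr\big(R_zD(R_z\sqrt\rho\,G)^j\big)\,dz.
\]
The unbounded contour is allowed because the integrand is $O(|z|^{-3/2})$ at infinity within the region.

For $j\ge2$, choose $\eta=1/\ell+144(N+j)/n$. Then $e^{2K\ell\eta}\le e^{3K}2^j$. Apply Lemma~\ref{lem:wick} with $\|A_1\|_2^2\le24\|DW_\rho\|_2^2/|z|^3$, $a=6N/|z|$, and $b=6/|z|$. Since $(a+jb)/n\le\frac1{16}\cdot\frac{2\eta}{3|z|}\le\frac1{16}$,
\[
\|F^{(j)}\|_{L^2}\lesssim Me^{3K}\sqrt j\,2^{-j}\,\frac{\|DW_\rho\|_2}{\sqrt n}\int_{\Gamma_\eta}\eta^{1/2}|z|^{-3/2}|dz|.
\]
The integral is an absolute constant, and these bounds are summable.

For $j=1$, work in an eigenbasis of $\rho$. Then $F^{(1)}=n^{-1/2}\sum_{i,k}D_{ki}\,\phi[p_i,p_k]\sqrt{p_i}\,G_{ik}$, where $\phi[p,q]$ is the divided difference. Cauchy's formula on $\Gamma_{1/\ell}$ gives
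\[
|\phi[p,q]|\lesssim Me^{2K}\int_{\Gamma_{1/\ell}}\frac{|dz|}{|z|^{1/2}(|z|+p)}\lesssim\frac{Me^{2K}}{\sqrt{p+1/\ell}}.
\]
Hence $\|F^{(1)}\|_{L^2}\lesssim Me^{2K}\|DW_\rho\|_2/\sqrt n$.
\end{proof}

\subsection{Approximating the square root}

Put $\delta=1/(K^2\ell)$. Let $\kappa(u)$ be the multiple of $(\sin u/u)^4e^{-u^2/K}$ with $\int_0^\infty\kappa=1$, and let $\Psi(u)=\int_0^u\kappa$. Since $\Psi$ is odd and entire, the functions
\[
g(x)=\sqrt x\,\Psi(\sqrt{x/\delta}),\qquad f(x)=x-g(x)^2
\]
are entire, with real Taylor coefficients and $g(0)=f(0)=0$. The function $f$ records the mass in eigenvalues too small for $g$ to detect.

\begin{lemma}\label{lem:g}
For $p,q\ge0$,
\begin{gather*}
0\le g(p)\le\sqrt p,\qquad \sqrt p-g(p)\lesssim\delta/\sqrt{p+\delta},\\
|g(p)-g(q)|\asymp|\sqrt{p+\delta}-\sqrt{q+\delta}|,\qquad|f(p)-f(q)|\lesssim\sqrt\delta\,|g(p)-g(q)|.
\end{gather*}
Moreover, $g$ and $f$ satisfy the growth condition of Proposition~\ref{prop:var} with $M\lesssim e^{8K}$ and $M\lesssim e^{16K}\sqrt\delta$, respectively.
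\end{lemma}

\begin{proof}
The normalizing constant of $\kappa$ is $\asymp1$. For $u\ge0$ we therefore have $\Psi(u)\asymp\min\{u,1\}$, $0\le\kappa(u)\lesssim(1+u)^{-4}$, and $0\le1-\Psi(u)\lesssim(1+u)^{-3}$. Substituting $p=\delta u^2$ gives the first line. The second line follows by integrating
\[
(u\Psi)'\asymp\min\{u,1\}\asymp(\sqrt{1+u^2})',\qquad|(u^2(1-\Psi^2))'|\lesssim\min\{u,1\}.
\]

Now let $z=\delta u^2$ with $\re u\ge0$. For $v$ on the segment $[0,u]$ or on the ray $u+[0,\infty)$, we have $\chi(v^2)\le\chi(u^2)=K^2\ell\chi(z)$. Consequently,
\[
|\kappa(v)|\lesssim(1+|v|)^{-4}e^{4|v|-|v|^2/(2K)}e^{K\ell\chi(z)}\le(1+|v|)^{-4}e^{8K}e^{K\ell\chi(z)}.
\]
The integrals of $\kappa$ along these two paths are $\Psi(u)$ and $1-\Psi(u)$. So $|\Psi(u)|$ and $|u||1-\Psi(u)|$ are both $\lesssim e^{8K}e^{K\ell\chi(z)}$. The bounds for $g$ and $f=z(1-\Psi)(1+\Psi)$ follow.
\end{proof}

Our testers estimate the three numbers
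\[
T=\|g(\rho)-g(\sigma)\|_2^2,\qquad U_\rho=\tr f(\rho),\qquad U_\sigma=\tr f(\sigma).
\]
By \eqref{eq:NS}, \eqref{eq:scalar}, and Lemma~\ref{lem:g},
\begin{equation}\label{eq:T}
T\asymp H_\delta^2(\rho,\sigma)\le H^2(\rho,\sigma).
\end{equation}

\begin{proposition}[Statistical error]\label{prop:est}
There is an absolute constant $C_1$ with the following property. Let $\rho,\sigma\succeq0$ satisfy $\|W_\rho\|_2^2,\|W_\sigma\|_2^2\le N$, and let $n\ge500\,\ell(K+N)$. A measurement on three copies of $\Omega_n(\rho)\otimes\Omega_n(\sigma)$, not depending on $\rho,\sigma$, returns $\widehat T\ge0$, $\widehat U_\rho$, $\widehat U_\sigma$ such that, with probability at least $0.95$,
\begin{gather*}
|\widehat T-T|\le e^{C_1K}\big(\sqrt{T/n}+N/n\big),\qquad|\widehat T^{1/2}-T^{1/2}|\le e^{C_1K}\sqrt{(1+N)/n},\\
|\widehat U_\rho-U_\rho|+|\widehat U_\sigma-U_\sigma|\le e^{C_1K}/\ell.
\end{gather*}
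\end{proposition}

\begin{proof}
On the first copy, measure the observable associated with $A\mapsto\tr f(A)$ on each factor. Proposition~\ref{prop:var} with $D=I$ bounds each root-mean-square error by $e^{O(K)}\sqrt{\delta N/n}\le e^{O(K)}/\ell$.

Let $\widehat g_{ij}$ be the operator associated with $A\mapsto g(A)_{ij}$, and put $Y_{ij}=\widehat g_{ij}\otimes I-I\otimes\widehat g_{ij}$. On the other two copies, measure $O=\sum_{i,j}Y_{ij}\otimes Y_{ji}$. This is a direct sum of finite Hermitian matrices, because $\widehat g_{ij}^\dagger=\widehat g_{ji}$. For $\tau\in\{\rho,\sigma\}$ define
\[
X_\tau(D)=\sum_{i,j}D_{ji}\big(\widehat g_{ij}-g(\tau)_{ij}\big).
\]
Proposition~\ref{prop:var} gives $\|X_\tau(D)\|_\tau\le\theta\|DW_\tau\|_2$ with $\theta=e^{O(K)}/\sqrt n$. Equivalently, $X_\tau(D)\Omega_n(\tau)^{1/2}$ is the image of $DW_\tau$ under a linear map of norm at most $\theta$ between Hilbert--Schmidt spaces.

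The operator $O-T$ is a signed sum of eight terms. Four have the form $X_\tau(g(\rho)-g(\sigma))$, with norm at most $\theta\sqrt T$. The other four have the form $\sum_{i,j}X_\tau(|j\rangle\langle i|)\otimes X_{\tau'}(|i\rangle\langle j|)$, acting on independent batches. Their norms are at most
\[
\theta^2\Big\|\sum_{i,j}|j\rangle\langle i|W_\tau\otimes|i\rangle\langle j|W_{\tau'}\Big\|_2=\theta^2\|W_\tau\|_2\|W_{\tau'}\|_2\le\theta^2N.
\]
Let $\widehat T$ be the positive part of the outcome. Chebyshev's inequality gives the first and third estimates. The second follows from the first, since $|\widehat T-T|\le y\sqrt T+y^2$ implies $|\widehat T^{1/2}-T^{1/2}|\le2y$.
\end{proof}

\begin{proposition}[Approximation error]\label{prop:bias}
Let $\min\{\rank\rho,\rank\sigma\}\le r$ and $H=H(\rho,\sigma)$. Then
\begin{gather}
|T+U_\rho+U_\sigma-H^2|\lesssim H\sqrt{r\delta}+r\delta,\label{eq:fine}\\
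H^2\lesssim T+\sqrt{r\delta T}+|U_\sigma-U_\rho|\lesssim H^2+H\sqrt{r\delta}.\label{eq:coarse}
\end{gather}
\end{proposition}

\begin{proof}
By symmetry assume $\rank\rho\le r$, and use the notation of \eqref{eq:NS}. We have
\[
T+U_\rho+U_\sigma-H^2=2\sum_{i,j:\,p_i>0}c_{ij}\big(\sqrt{p_iq_j}-g(p_i)g(q_j)\big).
\]
Lemma~\ref{lem:g} gives
\[
0\le\sqrt{pq}-g(p)g(q)\le\sqrt p\,(\sqrt q-g(q))+\sqrt q\,(\sqrt p-g(p))\lesssim\sqrt\delta\,|\sqrt p-\sqrt q|+\delta.
\]
The weights in the sum total at most $r$, so Cauchy--Schwarz proves \eqref{eq:fine}.

Put $V=U_\sigma-U_\rho$. Split the sums for $H^2,T,V$ into the pairs with $p_i>0$ (subscript $+$) and those with $p_i=0$ (subscript $0$). Then $H_0^2=T_0+V_0$ and $V_0\ge0$. By Lemma~\ref{lem:g}, \eqref{eq:scalar}, and Cauchy--Schwarz, $|V_+|\lesssim\sqrt{r\delta T}$ and $H_+^2\lesssim T+\sqrt{r\delta T}$. The identity $H^2=H_+^2+T_0+V-V_+$ gives the first inequality in \eqref{eq:coarse}. The second follows from $|V|\le H^2+|V_+|$ and \eqref{eq:T}.
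\end{proof}

\subsection{The tester}\label{sec:tester}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $H=H(\rho,\sigma)$. In Steps 1--4 we assume the extra promise $H\le2\eps_2$.

\textbf{Step 1: Choose the parameters.} Every state satisfies $\|W_\tau\|_2^2\le\min\{\ell,\rank\tau\}$. If $\rank\rho\le r$, splitting \eqref{eq:NS} according to whether $p_i>0$ gives $\|W_\sigma\|_2^2\le r+\ell H^2$. So we may take
\[
N=\min\{\ell,r\}\quad\text{or}\quad N=\min\{\ell,\,r+4\ell\eps_2^2\},
\]
according as both ranks are, or only one is, bounded. Set $\ell=C_2L$ for a large constant $C_2$, $K=1+(\log s)/(4C_1)$, and $n=500\,\ell(K+N)$. Then $K\asymp\log s\lesssim\min\{L,r\}$. With $\zeta=e^{C_1K}/\sqrt\ell$,
\begin{equation}\label{eq:params}
\zeta^2\lesssim\frac{\Delta^2}{C_2\sqrt r},\qquad r\delta\lesssim\frac{\Delta^2\sqrt r}{C_2s},
\end{equation}
where the implicit constants do not depend on $C_2$. On the event of Proposition~\ref{prop:est}, the error in $T^{1/2}$ is at most $\zeta$, and the total error in $U_\rho,U_\sigma$ is at most $\zeta^2$.

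If both ranks are bounded, $n=O(L\min\{L,r\})$. The same holds with one bounded rank if $\Delta\ge\eps_2/2$, because then $\eps_2^2L\lesssim r$.

\textbf{Step 2: The case $\eps_1\le c_0\eps_2$.} Here $c_0\le1/2$ is a small constant. Compute
\[
\widehat Z=\widehat T+(r\delta\widehat T)^{1/2}+|\widehat U_\sigma-\widehat U_\rho|.
\]
By \eqref{eq:params} and $\eps_1^2\le s\eps_2^2/\sqrt r$, each of $\zeta^2$, $\zeta\sqrt{r\delta}$, and $\eps_1\sqrt{r\delta}$ is $\lesssim\eps_2^2/\sqrt{C_2}$. So \eqref{eq:coarse} gives
\[
H\le\eps_1\ \Longrightarrow\ \widehat Z\lesssim(c_0^2+C_2^{-1/2})\eps_2^2,\qquad
H\ge\eps_2\ \Longrightarrow\ \eps_2^2\lesssim\widehat Z+C_2^{-1/2}\eps_2^2.
\]
For small $c_0$ and all large $C_2$, a fixed multiple of $\eps_2^2$ separates the cases. Fix such a $c_0$.

\textbf{Step 3: The case $\eps_1>c_0\eps_2$, both ranks bounded.} Now $s\asymp\sqrt r$, so $r\delta\lesssim\Delta^2/C_2$. By \eqref{eq:T}, \eqref{eq:fine}, and \eqref{eq:params}, for large $C_2$,
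\begin{equation}\label{eq:acc}
|\widehat T+\widehat U_\rho+\widehat U_\sigma-H^2|\le\eps_2\Delta/3.
\end{equation}
This decides the problem because $\eps_2^2-\eps_1^2\ge\eps_2\Delta$.

\textbf{Step 4: The case $\eps_1>c_0\eps_2$, one rank bounded.} Take instead $\ell=C_2L_1$, $K=1+(\log s_1)/(4C_1)$, and $n=500\,\ell(K+N)+\eps_2^2\ell^2$. Since $\eps_2^2L_1\ge s_1/\log^2s_1\gtrsim K$, we have $n=O(L_1\min\{L_1,r\}+\eps_2^2L_1^2)$. Again $r\delta\lesssim\Delta^2/C_2$. Also $\sqrt{T/n}+N/n\lesssim1/\ell$, so the statistical error is
\[
\lesssim\frac{e^{C_1K}}\ell\lesssim\frac{\eps_2\Delta\log^2s_1}{C_2\sqrt r\,s_1^{3/4}}\lesssim\frac{\eps_2\Delta}{C_2}.
\]
Thus \eqref{eq:acc} holds here too.

\textbf{Step 5: Remove the extra promise.} For every $j\ge0$ with $2^j\eps_2\le\sqrt2$, run the tester for the thresholds $(\eps_1,2^j\eps_2)$. Reduce its error to $2^{-j}/10$ with $O(j+1)$ repetitions, and answer ``close'' only if every tester does. If $H\le\eps_1$, all the promises hold. If $H\ge\eps_2$, then $2^j\eps_2\le H\le2^{j+1}\eps_2$ for one of these $j$, and that tester answers ``far''.

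The $j$th gap is at least $2^j\Delta$, the $j$th value of $s$ is at most $s$, and $x/\log^2x$ is increasing on $[2,\infty)$ up to a constant factor. So the $j$th value of $L$ is $O(4^{-j}L)$. For $j\ge1$ the gap is at least half the upper threshold, so the second term in the cost of Step 4 is absorbed by the first term of the theorem. The testers with $j\ge1$ therefore cost $O(L\min\{L,r\})$ in total.
\end{proof}

\subsection{Unequal numbers of samples}

We need a coarse estimate of $\sigma$ in the operator order.

\begin{lemma}\label{lem:tomo}
There is an absolute constant $C$ such that, from $n\ge Cd^2$ samples of a state $\sigma$ on $\C^d$ with $d\ge2$, one can obtain $\omega\succeq0$ satisfying, with probability at least $0.95$,
\begin{equation}\label{eq:order}
\tfrac15(\omega+\lambda)\preceq\sigma+\lambda\preceq5(\omega+\lambda)\qquad\text{for all }\lambda\ge Cd/n.
\end{equation}
\end{lemma}

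\begin{proof}
There is a channel taking $\sigma^{\otimes n}$ to $n$ copies of one random purification in $\C^d\otimes\C^d$ \cite[Lemma 2.11]{TWZ25}. View that purification as a matrix $M$ with $MM^\dagger=\sigma$. The covariant pure-state measurement returns, up to a phase, $\widehat M=\sqrt\xi M+\sqrt{1-\xi}\,V$. Here $\E(1-\xi)=(d^2-1)/(n+d^2)$, and $V$ is an independent uniform unit vector orthogonal to $M$; see \cite[Section 3.1]{LJ26}.

Write $V=G'/\|G'\|_2$, where $G'$ is the projection of $G$ onto $M^\perp$. Independence of length and direction, followed by Jensen's inequality, gives $(d^2-1)\E\|V\|^2=\E\|G'\|^2\le\E\|G\|^2\lesssim d$. By Markov's inequality, $\xi\ge1/2$ and $(1-\xi)\|V\|^2\le Cd/n$ with probability at least $0.95$. Then $\omega=\widehat M\widehat M^\dagger$ satisfies $\omega\preceq2\sigma+2\lambda$ and $\xi\sigma\preceq2\omega+2\lambda$.
\end{proof}

\begin{lemma}\label{lem:scales}
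Assume the inequalities in \eqref{eq:order} for some $\lambda>0$. Let $t_j=2^j\lambda$ for $0\le j\le J$. Put $B_j=(I+\omega/t_j)^{-1/2}$ for $j<J$, and $B_J=I$. Let $\rho_j=B_j\rho B_j$ and $\sigma_j=B_j\sigma B_j$. Then $\sigma_j\preceq5t_j$ for $j<J$, and
\[
H(\rho_j,\sigma_j)\le\sqrt2H(\rho,\sigma),\qquad H_\lambda^2(\rho,\sigma)\lesssim\sum_{j=0}^JH_{t_j}^2(\rho_j,\sigma_j).
\]
\end{lemma}

\begin{proof}
The bound on $\sigma_j$ follows from \eqref{eq:order}. The first displayed inequality is Lemma~\ref{lem:facts} applied to $\sqrt\rho B_j$ and $\sqrt\sigma B_j$. For the second, let $X\succeq0$ and $Y\succ0$ have eigenpairs $(x_i,u_i)$ and $(y_k,v_k)$, and define
\[
Q_D(X,Y)=\sum_{i,k}\frac{|\langle u_i|D|v_k\rangle|^2}{x_i+y_k}=\sup_Z\big\{2\re\tr(Z^\dagger D)-\tr(Z^\dagger XZ)-\tr(ZYZ^\dagger)\big\}.
\]
This is decreasing in $X$ and $Y$, and homogeneous of degree $-1$ in the pair. With $D=\rho-\sigma$, equation \eqref{eq:NS} gives $H_t^2(\rho,\sigma)\asymp Q_D(\rho,\sigma+t)$. The same holds for the filtered pairs. For $j<J$, the bound $\sigma_j\preceq5t_j$ then yields
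\[
H_{t_j}^2(\rho_j,\sigma_j)\gtrsim Q_{B_jDB_j}(\rho_j,t_jI)=\tr\big(D(\rho+\omega+t_j)^{-1}DB_j^2\big).
\]
For $j=J$ we have $H_{t_J}^2(\rho,\sigma)\gtrsim Q_D(\rho+\omega,\omega+t_J)$.

Expand these lower bounds in the eigenbases of $\rho+\omega$ and $\omega$. For a pair of eigenvalues $(x,y)$, the squared entry of $D$ has total coefficient
\[
\sum_{j<J}\frac{t_j}{(x+t_j)(y+t_j)}+\frac1{x+y+t_J}\ge\frac1{3(x+y+\lambda)}.
\]
Indeed, use the last term if $y+\lambda\ge t_J$, and otherwise the term with $t_j\le y+\lambda<2t_j$. So the sum in the lemma is $\gtrsim Q_D(\rho+\omega,\omega+\lambda)\gtrsim Q_D(S,S)$, where $S=\rho+\sigma+2\lambda$. Finally, restrict $Z$ to be diagonal in the basis of Lemma~\ref{lem:facts} for $\rho+\lambda$ and $\sigma+\lambda$. This gives
\[
Q_D(S,S)\ge\frac12\sum_i\frac{(a_i-b_i)^2}{a_i+b_i}\ge\frac14H_\lambda^2(\rho,\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:unequal}]
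Samples of a known state can be prepared, so assume $n<\infty$. For a large constant $C_3$, put
\[
w=\eps_2^2+\frac{r^2}n,\qquad J=\lceil\log_2r\rceil,\qquad\Lambda=\frac{\eps_2^4}{wJ},\qquad\beta=\frac{C_3s\eps_2^2}{\sqrt r\,\Lambda}.
\]
Note that $\beta r\ge1$ and $\eps_1^2\le\beta\Lambda/C_3$. Theorem~\ref{thm:upper} already suffices if $w\gtrsim\min\{1,r/L\}$, and in particular if $n=O(r^2)$. It also suffices if $\beta>1$, because then $r\lesssim J^3wL$. So assume that $\beta\le1$ and that $n/r^2$ is large. It is enough to test with $O(J^8wL^2)$ samples of each state and $\lfloor n/2\rfloor$ further samples of $\sigma$.

\textbf{Step 1: Reduce the dimension to $2r$} (cf.\ \cite{LT26}). Averaging a tester on $\C^{2r}$ over a common unitary preserves its guarantee. By Schur--Weyl duality, its acceptance operator then represents an element $0\preceq P\preceq1$ of the group algebra of the symmetric group, taken to be zero on the irreducible representations that do not occur. The same element defines a test in every dimension. Its acceptance probability is unchanged, since the joint support of $\rho,\sigma$ embeds in $\C^{2r}$.

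\textbf{Step 2: Construct the filters.} Apply Lemma~\ref{lem:tomo} to $\lfloor n/2\rfloor$ samples of $\sigma$, and take $\lambda$ to be a large constant times $w/r$. Define $\rho_j,\sigma_j$ by Lemma~\ref{lem:scales}. Put $\beta_j=\beta$ for $j<J$ and $\beta_J=1$. Let $T_j$ be the statistic $T$ for $(\rho_j,\sigma_j)$ with $K=1$ and $\ell=\ell_j=\beta_j/t_j$.

In the close case, $T_j\lesssim\eps_1^2\le\beta_j\Lambda/C_3$ for every $j$. In the far case, \eqref{eq:scalar} gives $\eps_2^2\le H_\lambda^2+2\sqrt{2r\lambda}\,H_\lambda$, so $H_\lambda^2(\rho,\sigma)\gtrsim\eps_2^4/w$. By Lemma~\ref{lem:scales}, some $j$ has $H_{t_j}^2(\rho_j,\sigma_j)\gtrsim\Lambda$. Equation \eqref{eq:NS} shows that $H_{t/\beta_j}^2\ge\beta_jH_t^2$. Hence $T_j\gtrsim\beta_j\Lambda$ for this $j$. For large $C_3$, it thus suffices to estimate every $T_j^{1/2}$ to within a small constant times $(\beta_j\Lambda)^{1/2}$.

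\textbf{Step 3: Test each scale.} Use batches of intensity $m'$ equal to a large constant times $wJ^2s^2r/\eps_2^4$. For $j<J$ we have $\tr\sigma_j\le10rt_j$. In the close case, also $\tr\rho_j\le2\tr\sigma_j+2\eps_1^2\le22rt_j$. Since $m'rt_j$ is large, counting the samples in $\Omega_{m'}(\rho_j)$ distinguishes $\tr\rho_j\le22rt_j$ from $\tr\rho_j\ge44rt_j$. Answer ``far'' if the count indicates the latter.

We may therefore assume $\tr\rho_j\le44rt_j$ for $j<J$. Proposition~\ref{prop:est} then applies with $N=44\beta_jr$; for $j=J$ this follows from the rank bound. Its hypothesis and the required accuracy hold as soon as $m'$ is a large multiple of both
\[
\max_j\frac{\beta_j^2r}{t_j}\lesssim\frac{\beta^2r^2+r}w\qquad\text{and}\qquad\frac r\Lambda.
\]
Our choice of $m'$ meets both conditions. Repeat the tests at each scale $O(\log(J+1))$ times and take a union bound. Since $m'=O(wL^2J^6)$, the total cost is $O(wL^2J^8)$.
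\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $r\ge2$ and $0\le\eps_1<\eps_2\le\eps_0$, with $\eps_0$ a small absolute constant. Suppose an $(\eps_1,\eps_2)$-tester uses $m$ samples of $\rho$ and $n$ samples of $\sigma$, where $n=\infty$ means that $\sigma$ is known.
\begin{enumerate}
\item[(a)] If it works whenever both ranks are at most $r$, then $m\gtrsim m^\star(n)$.
\item[(b)] If it works whenever $\rank\sigma\le r$, then $m+n\gtrsim L\min\{L,r\}+\eps_2^2L_1^2$.
\end{enumerate}
\end{theorem}

Part (a) completes Theorem~\ref{thm:unequal}. With $m=n$, it gives $n\gtrsim\min\{L^2,rL,r^2L^2/n\}$, and hence $n\gtrsim L\min\{L,r\}$. Together with part (b), Theorem~\ref{thm:upper}, and the symmetry of $H$, this proves Theorem~\ref{thm:main}.

\subsection{The hard instances}

Put $c_*=1/288$.

\begin{lemma}[Two eigenvalue distributions]\label{lem:priors}
Let $q>0$, let $K\ge0$ be an integer, and let $R\ge144(K+1)^2q$. There are finitely supported probability measures $\mu_0,\mu_1$ on $[0,R]$ with a common mean $\bar q\le2q$ such that
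\[
\E_{\mu_0}(\sqrt x-\sqrt q)^2\le\frac{K^2q^2}R,\qquad\mu_1(\{0\})\ge c_*,\qquad\E_{\mu_0}\sqrt x-\E_{\mu_1}\sqrt x\ge c_*\sqrt q.
\]
Moreover, every entire function $\Xi$ with values in a Banach space satisfies
\[
\|\E_{\mu_1}\Xi-\E_{\mu_0}\Xi\|\le(q/R)^2\,3^{-K}\max_{|z|=R}\|\Xi(z)\|.
\]
\end{lemma}

\begin{proof}
For $1\le j\le K$, put $y_j=Rj^2/(4K^2)\in[4q,R/4]$. Define
\[
\Pi(z)=\prod_{j=1}^K(1-z/y_j),\qquad\varphi(z)=\frac{q^2}{z(z-q)(z-2q)\Pi(z)}.
\]
Let $\nu=\nu^+-\nu^-$ be the signed measure that assigns to each pole of $\varphi$ its residue. Since $\varphi(z)=O(|z|^{-3})$, it annihilates $1$ and $x$. We have $\nu(0)=1/2$, $\nu(2q)>0$, $\nu(q)=-1/\Pi(q)\in[-2,0)$, and
\[
|\nu(y_j)|=\frac{q^2}{(y_j-q)(y_j-2q)}\cdot\frac{2(K!)^2}{(K-j)!(K+j)!}\le\frac{16q^2}{3y_j^2}.
\]
So $\nu^+$ and $\nu^-$ have the same mass, at most $3$, and $\sum_jy_j|\nu(y_j)|\le36K^2q^2/R$.

Obtain $\mu_0$ and $\mu_1$ from $\nu^-/36$ and $\nu^+/36$ by putting the missing mass at $q$. Then $\mu_1(\{0\})=1/72$ and
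\[
\E_{\mu_0}(\sqrt x-\sqrt q)^2\le\E_{\mu_0}|x-q|\le K^2q^2/R\le q/144.
\]
This also bounds the common mean. Since the means agree,
\[
2\sqrt q\,(\E_{\mu_0}\sqrt x-\E_{\mu_1}\sqrt x)=\E_{\mu_1}(\sqrt x-\sqrt q)^2-\E_{\mu_0}(\sqrt x-\sqrt q)^2\ge q/144.
\]
Finally, $\int\Xi\,d\nu=\frac1{2\pi i}\oint_{|z|=R}\varphi\,\Xi\,dz$, and $|\varphi|\le2q^2R^{-3}3^{-K}$ on this circle.
\end{proof}

\begin{lemma}[Concealing one eigenvalue]\label{lem:hide}
Let $0<b\le R$, $b'>0$, and $q'\ge0$ satisfy $16mR^2\le kb$ and $4n(q'-b')^2\le kb'$. For a uniform unit vector $v\in\C^{k+1}$, the entire trace-class-valued function
\[
\Xi(z)=\E_v\big[\Omega_m(bI+(z-b)\proj v)\otimes\Omega_n(b'I+(q'-b')\proj v)\big]
\]
satisfies $\|\Xi(z)\|_1\le\sqrt2$ for $|z|\le R$.
\end{lemma}

\begin{proof}
For arbitrary matrices $X,Y$, summing over the blocks gives
\[
\tr\big(\Omega_m(bI+X)^\dagger\,\Omega_m(bI)^{-1}\,\Omega_m(bI+Y)\big)=e^{m\tr(X^\dagger Y)/b}.
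\]
Let $\Omega=\Omega_m(bI)\otimes\Omega_n(b'I)$, and let $v'$ be an independent copy of $v$. By Cauchy--Schwarz,
\[
\|\Xi(z)\|_1^2\le\tr(\Xi(z)^\dagger\Omega^{-1}\Xi(z))=\E\,e^{t|\langle v|v'\rangle|^2},\qquad t=\frac{m|z-b|^2}b+\frac{n(q'-b')^2}{b'}\le\frac k2.
\]
Since $\E|\langle v|v'\rangle|^{2j}=j!/((k+1)\cdots(k+j))$, the expectation is at most $\sum_j(t/k)^j\le2$.
\end{proof}

Under hypothesis $h\in\{0,1\}$, draw $x_1,\dots,x_k$ independently from $\mu_h$, and draw a Haar unitary $U$ on $\C^{2k}$. On $\C^2\oplus\C^{2k}$, define
\begin{align}
A&=a\proj0\oplus U(bI_k\oplus\diag x)U^\dagger,\qquad\rho=A/\tr A,\label{eq:A}\\
\sigma&=a'\proj\psi\oplus U(b'I_k\oplus q'I_k)U^\dagger.\label{eq:sigma}
\end{align}
Here $a\ge1/2$ and the unit vector $\psi\in\C^2$ are deterministic, and $a'$ makes $\sigma$ a state. We will use
\begin{equation}\label{eq:norm}
H(A,\rho)=|\sqrt{\tr A}-1|\le\min\{|\tr A-1|,\,H(A,\sigma)\},
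\end{equation}
which holds for any state $\sigma$.

\begin{proposition}\label{prop:reduce}
Assume $0<b\le R$ and $k(q/R)^23^{-K}\le1/10$. Let $\sigma$ be either a fixed state, or the state \eqref{eq:sigma} with $400n(q'-b')^2\le kb'$. Suppose that $H(\rho,\sigma)\le\eps_1$ under hypothesis $0$ and $H(\rho,\sigma)\ge\eps_2$ under hypothesis $1$, each with probability at least $0.95$. Then a tester for these pairs with $m$ samples of $\rho$ and $n$ of $\sigma$ has $m>kb/(1600R^2)$.
\end{proposition}

\begin{proof}
Suppose not, and consider first the state \eqref{eq:sigma}. Put $\Theta(x)=\E_U[\Omega_{100m}(A)\otimes\Omega_{100n}(\sigma)]$. Since $\tr A\ge1/2$, this state contains enough samples for the tester with probability at least $0.98$. The acceptance probabilities under the two hypotheses therefore differ by at least $1/3-2(0.05+0.02)>0.19$.

Let $\Xi$ be as in Lemma~\ref{lem:hide}, with intensities $100m$ and $100n$. Fix all coordinates of $x$ except $x_i$. Then $\Theta(x)$ is the image of $\Xi(x_i)$ under a channel that does not depend on $x_i$. The channel embeds $\C^{k+1}$ as the flat block together with coordinate $i$, pools in samples of the remaining blocks, and applies a common Haar unitary on $\C^{2k}$. Changing the law of one coordinate at a time gives
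\[
\|\E_{\mu_1^{\otimes k}}\Theta-\E_{\mu_0^{\otimes k}}\Theta\|_1\le k\|\E_{\mu_1}\Xi-\E_{\mu_0}\Xi\|_1\le\sqrt2/10,
\]
a contradiction. For a fixed $\sigma$, omit the second tensor factor throughout.
\end{proof}

The next observation places the two hypotheses on either side of a narrow gap.

\begin{lemma}\label{lem:tune}
Let $\Delta\le\eps_2/4$ and $\eps_2\le1$. Let $\sigma=a'\proj\psi\oplus\sigma'$ be a state with $a'\ge1/2$. For $\psi=|0\rangle$, suppose the means $M_h$ of $H^2(A,\sigma)$ satisfy $M_0+10\eps_2\Delta\le M_1\le\eps_2^2$. Suppose also that, under each hypothesis, with probability at least $0.95$,
\[
|H^2(A,\sigma)-M_h|\le\eps_2\Delta\qquad\text{and}\qquad|\tr A-1|\le\Delta.
\]
Then the distance assumptions of Proposition~\ref{prop:reduce} hold for some $\psi$.
\end{lemma}

\begin{proof}
Rotating $\psi$ adds to $H^2(A,\sigma)$ any prescribed number in $[0,2\sqrt{aa'}]\supseteq[0,1]$. Arrange that $(M_0+M_1)/2=\eps_2^2$. On the good events, $H(A,\sigma)\le\eps_2-2\Delta$ under hypothesis $0$, and $H(A,\sigma)\ge\eps_2+\Delta$ under hypothesis $1$. Now apply \eqref{eq:norm}.
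\end{proof}

\subsection{Given both ranks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Suppose first that $r$ is bounded by a constant, so that $m^\star(n)\le rL\lesssim\Delta^{-2}$. Take $\sigma=\proj0$ and the two pure states $\cos\vartheta_i|0\rangle+\sin\vartheta_i|1\rangle$ with $\sqrt2\sin\vartheta_i=\eps_i$. Their overlap is $1-O(\Delta^2)$, so distinguishing them needs $m\gtrsim\Delta^{-2}$.

Now let $r$ be large, and put $k=\lfloor(r-1)/2\rfloor$. Both \eqref{eq:A} and \eqref{eq:sigma} have rank at most $r$. In each case below we choose $R\asymp1/L$ and $q'\asymp\eps_2^2/k$, and then set
\[
b=\min\Big\{R,\ \frac1{4k},\ \max\Big\{q',\frac k{400n}\Big\}\Big\},\qquad b'=\max\{b,q'\}.
\]
If $b\le q'$, the state \eqref{eq:sigma} does not depend on $U$. This is always so when $n=\infty$. Otherwise $b'=b\le k/(400n)$, so $400n(q'-b')^2\le kb'$. Proposition~\ref{prop:reduce} will therefore give $m\gtrsim kb/R^2\asymp m^\star(n)$. It remains to verify its other assumptions. Let $c_1$ be a small constant, fixed in Case 2.

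\textbf{Case 1: $\Delta\ge c_1\eps_2$.} For a large constant $C_4$, take
\[
q=q'=\frac{2\eps_2^2}{c_*k},\qquad R=\frac{C_4\eps_2^2\log^2s}{s\sqrt r},\qquad
K=\begin{cases}0,&s\le3,\\\lceil2\log s\rceil,&s>3.\end{cases}
\]
Then $R/((K+1)^2q)\gtrsim C_4\sqrt r/s\gtrsim C_4$, and $k(q/R)^23^{-K}\lesssim s^23^{-K}/C_4^2\lesssim C_4^{-2}$. For small $\eps_0$ we have $kq\le1/4$, so $b'=b\ge q$. Take $a=a'=1-kb-kq\ge1/2$ and $\psi=|0\rangle$.

Under hypothesis $1$, at least $c_*k/2$ of the $x_i$ vanish with probability at least $0.95$. Then $H^2(\rho,\sigma)\ge c_*kq/2=\eps_2^2$.

Under hypothesis $0$, we have $\E H^2(A,\sigma)\le kK^2q^2/R$. This is zero if $s\le3$. If $s>3$, then $s\le3\sqrt r\,\eps_1^2/\eps_2^2$, and the bound is $\lesssim s\eps_2^2/(C_4\sqrt r)\lesssim\eps_1^2/C_4$. By Markov's inequality and \eqref{eq:norm}, $H(\rho,\sigma)\le2H(A,\sigma)\le\eps_1$ with probability at least $0.95$.

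\textbf{Case 2: $\Delta<c_1\eps_2$.} Here $L\asymp r/(\Delta\log r)^2$. Put $C_5=(100/c_*)^2$ and take
\[
q=\frac{C_5\Delta^2}k,\quad q'=\frac{\eps_2^2}{100k},\quad K=\lceil\log(10k)\rceil,\quad R=144(K+1)^2q,\quad a=1-kb-k\bar q.
\]
Then $k3^{-K}\le1/10$ and $a,a'\ge1/2$. Up to a deterministic term,
\[
H^2(A,\sigma)=\sum_ix_i-2\sqrt{q'}\sum_i\sqrt{x_i}.
\]
So $M_1-M_0\ge2c_*k\sqrt{qq'}=20\eps_2\Delta$. The first sum has mean absolute deviation at most $4kq\le4C_5c_1\eps_2\Delta$, and its deviation from the mean equals $\tr A-1$. The second term has standard deviation at most $2\sqrt{2kqq'}\lesssim\eps_2\Delta/\sqrt k$.

For small $c_1$ we have $\bar q\le q'$. As $0\le b'-b\le q'$, the choice $\psi=|0\rangle$ gives
\[
M_1\le|a-a'|+k(b'-b)+k(\bar q+q')\le6kq'\le\eps_2^2.
\]
Hence Lemma~\ref{lem:tune} applies when $c_1$ is small and $r$ is large.
\end{proof}

\subsection{Given one rank}

We now spread the random eigenvalues over many more than $r$ dimensions. The states no longer commute.

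\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Part (a) gives $m+n\gtrsim L\min\{L,r\}$. If $\eps_2^2L_1\le C_6r$ for a constant $C_6$, then $\eps_2^2L_1^2\lesssim L\min\{L,r\}$ and we are done. So assume $\eps_2^2L_1>C_6r$, where $C_6$ is large and chosen last. Then $\eps_2/\Delta$ and $s_1$ are large, and $s\asymp\sqrt r$.

Put $r'=r-1$. For a small constant $c_2$, take
\[
q=\frac{C_5\Delta^2}{r'},\quad q'=\frac{\eps_2^2}{100r'},\quad K=\lceil3\log s_1\rceil,\quad b=R=144(K+1)^2q,\quad k=\Big\lfloor\frac{c_2\eps_2^2}R\Big\rfloor.
\]
Then $R\asymp1/L_1$ and $k\asymp\eps_2^2L_1\asymp s_1^2/\log^2s_1$. For large $C_6$ we have $k\ge r$ and $k3^{-K}\le1/10$, and $K^2/k$ is as small as we wish. Use \eqref{eq:A} with $a=1-kb-k\bar q$, together with the fixed state
\[
\sigma=(1-r'q')\proj\psi\oplus q'P,
\]
where $P$ is a projector of rank $r'$ on $\C^{2k}$.

Let $S=\sqrt b\,I_k\oplus\diag\sqrt x$. Up to a deterministic term,
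\[
H^2(A,\sigma)=\sum_ix_i-2\sqrt{q'}\tr(PUSU^\dagger).
\]
Since $\E_U\tr(PUSU^\dagger)=r'\tr S/(2k)$, we get $M_1-M_0\ge c_*r'\sqrt{qq'}=10\eps_2\Delta$.

The sum $\sum_ix_i$, and hence $\tr A$, has variance at most $2kRq\le2c_2C_5\eps_2^2\Delta^2$. For a uniform unit vector $u\in\C^{2k}$, the variance of $\langle u|S|u\rangle$ given $x$ is at most $\tr(S^2)/(2k)^2\le R/(2k)$. Its conditional mean has variance at most $\bar q/(4k)$. The trace $\tr(PUSU^\dagger)$ is a sum of $r'$ such variables. So the second term has standard deviation at most
\[
2r'\sqrt{q'R/k}\lesssim\eps_2\Delta\,K/\sqrt k.
\]
Finally, $M_1\le2(kb+k\bar q+r'q')\le\eps_2^2$ for $\psi=|0\rangle$. Thus Lemma~\ref{lem:tune} applies for small $c_2$ and large $C_6$. Proposition~\ref{prop:reduce} gives $m\gtrsim k/R\asymp\eps_2^2L_1^2$.
\end{proof}

\section{Application: Quantum Tsallis Relative Entropy}

\begin{proof}[Proof of Corollary~\ref{cor}]
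For item 1, equation \eqref{eq:NS} gives
\[
(1-\alpha)\Tsa\alpha=\sum_{i,j}c_{ij}\big(\alpha p_i+(1-\alpha)q_j-p_i^\alpha q_j^{1-\alpha}\big).
\]
The ratio of $\alpha p+(1-\alpha)q-p^\alpha q^{1-\alpha}$ to $(\sqrt p-\sqrt q)^2$ is homogeneous of degree zero. It extends to a positive continuous function on the segment $p+q=1$, $p,q\ge0$. So $\Tsa\alpha$ and $H^2(\rho,\sigma)$ agree up to factors depending only on $\alpha$. As long as $\eps_1\le\eps_2/2$, multiplying either threshold by a constant changes $L$ by a constant factor, and $\eps_2^2L_1^2\lesssim L\min\{L,r\}$. Item 1 now follows from Theorem~\ref{thm:main}.

For item 2, recall that $\Tsa{1/2}=H^2(\rho,\sigma)$. Use Steps 3 and 4 of Section~\ref{sec:tester} with $\eps_2=1$ and $\Delta=\eps$. The promise $H\le2$ is automatic, and \eqref{eq:acc} gives the upper bounds. Conversely, an estimator yields a tester with $\eps_2=\eps_0$ and $\Delta=3\eps/\eps_0$, so Theorem~\ref{thm:lower} gives the lower bounds.

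For item 3, \cite[Theorem 1.5]{TWZ25} simulates a circuit making $Q$ forward and inverse queries to a state-preparation oracle, averaged over a distribution of valid oracles, to any constant accuracy with $O(Q^2)$ samples. Apply it to the two oracles in turn.
\end{proof}

\begin{thebibliography}{Wan26b}
\small

\bibitem[AY81]{AY81} H. Araki and S. Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.} 81, 1981.

\bibitem[BGW25]{BGW25} J. Bao, M. Gao, and Q. Wang. On estimating the quantum Tsallis relative entropy. arXiv preprint, October 2025.

\bibitem[BOW19]{BOW19} C. B\u{a}descu, R. O'Donnell, and J. Wright. Quantum state certification. \emph{STOC}, 2019.

\bibitem[BV15]{BV15} B. B. Bhattacharya and G. Valiant. Testing closeness with unequal sized samples. arXiv:1504.04599.

\bibitem[CJKL22]{CJKL22} C. L. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. \emph{COLT}, 2022.

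\bibitem[CLO22]{CLO22} S. Chen, J. Li, and R. O'Donnell. Toward instance-optimal state certification with incoherent measurements. \emph{COLT}, 2022.

\bibitem[DK16]{DK16} I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.

\bibitem[DKW18]{DKW18} C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? \emph{SODA}, 2018.

\bibitem[FC95]{FC95} C. A. Fuchs and C. M. Caves. Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.} 3, 1995.

\bibitem[FOW26]{FOW26} M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

\bibitem[LJ26]{LJ26} G. J. Lee and S. Jo. Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank. arXiv:2608.01770.

\bibitem[LT26]{LT26} A. Lowe and X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv preprint, 2026.

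\bibitem[NS09]{NS09} M. Nussbaum and A. Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37, 2009.

\bibitem[OW25]{OW25} R. O'Donnell and C. Wadhwa. Instance-optimal quantum state certification with entangled measurements. arXiv:2507.06010.

\bibitem[SST26]{SST26} J. Seyfried, S. Sen, and M. Tomamichel. On the power of adaptivity in testing quantum states in fidelity. arXiv:2609.08733.

\bibitem[TWZ25]{TWZ25} E. Tang, J. Wright, and M. Zhandry. Conjugate queries can help. arXiv:2510.07622.

\bibitem[Wan26a]{Wan26a} Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

\bibitem[Wan26b]{Wan26b} Q. Wang. Estimating fidelity to a reference quantum state. arXiv:2606.26034.

\bibitem[WY16]{WY16} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inf. Theory} 62, 2016.

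\end{thebibliography}

\end{document}
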